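# Dynamic prediction intervals for survival times without censoring positivity, under Gaussian measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction intervals for survival times usually correct for censoring by inverse weighting. This requires a censoring model and positivity, and it fails when subjects are withdrawn as soon as a marker crosses a threshold. We study dynamic prediction when a fixed number of markers is measured at scheduled visits with Gaussian error, whose covariance is known only within bounds. Dropout may follow any unknown rule based on past measurements, and no model links the true marker values to the continuous event time. We introduce a kernel product-limit estimator and derive survival bands and prediction intervals that are valid in finite samples, simultaneously for all landmarks and marker histories. If the true marker values obey a known bound and a positive fraction of subjects remains at risk at the prediction horizon, the bands have mean width at most $n^{-1/4+o(1)}$, whatever the dropout rule. The same bound holds for excess coverage when survival beyond the horizon is sufficiently unlikely. The exponent $1/4$ cannot be improved in general, whereas one-sided withdrawal thresholds allow the exponent $1/2$. If the true values only have Gaussian tails, the bands remain consistent, but no method attains a polynomial rate uniformly.

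**Keywords:** dynamic prediction; prediction intervals; dependent censoring; positivity; measurement error; minimax rates.

## 1 Introduction

In longitudinal medical studies, repeated marker measurements are used to predict when a patient will experience an event. The same measurements often determine who stays in the study. A patient may be withdrawn, or censored at the start of rescue treatment, because a laboratory value has left its permitted range. A prediction interval (PI) for the event time must then account for patients whose later course is never observed.

Conformal methods provide PIs for censored outcomes without a correct survival model (Candès et al., 2023; Qin et al., 2025). Carvisiglia, Ranciati and Signorelli (2026) extended this approach to dynamic prediction, using Gaussian linear mixed models for the markers and a working Cox model. They proved asymptotic coverage, on average over the landmark population, when censoring is independent of the covariates. They listed covariate-dependent censoring and formal coverage diagnostics among the open problems.

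Wang et al. (2026) allow censoring to depend on the marker history. They obtain approximate average coverage among survivors when suitable nuisance functions are estimated consistently. Finite-sample bounds for weighted calibration, such as that of Yang and Zhao (2026), contain a penalty for the error in the censoring weights. These results assume *positivity*: every history must leave some chance of continued follow-up. A deterministic withdrawal rule violates this assumption, and without further structure the event-time distribution is then not identified.

In this paper we retain one ingredient of the mixed model, its Gaussian measurement error, and show that for scheduled visits it can replace both positivity and the censoring model. A rule that is deterministic in the measured values is random in the true values. Eckles et al. (2025) use this observation in regression discontinuity designs, where a single known threshold is applied. Here the rule is unknown, acts repeatedly, and removes subjects in continuous time.

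Measurement error also smooths the relation between measurements and outcome, as Carroll et al. (2009) exploit for nonparametric prediction. For this reason, the impossibility theorems for conditional coverage (Vovk, 2012; Lei and Wasserman, 2014) do not apply to our model.

We make two contributions. The first is a product-limit estimator with a computable finite-sample error bound that holds under every dropout rule based on past measurements. The second, and main, contribution is the statistical cost of losing positivity. For bounded true marker values, the minimax exponent falls from $1/2$ to $1/4$. It does not depend on the number of markers, the number of visits or the noise level, as long as these are fixed and a visit follows the landmark.

Section 2 describes the model and the method. Section 3 gives the upper and lower bounds, and Section 4 concludes. The proofs are in the Supplementary Material.

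## 2 Methods

### 2.1 Problem setup and data structure

We observe $n\ge2$ independent and identically distributed subjects. Visits are scheduled at $0=t_1<\dots<t_M$, and $t_{M+1}=\tau>t_M$ is a finite prediction horizon. Let $T>0$ be the event time and $Y_j\in\mathbb R^q$ the measurement due at visit $j$. Write $H_j=(Y_1,\dots,Y_j)$ and $Y=H_M$. The Euclidean norm is denoted by $|\cdot|$.

**Assumption 1 (Measurement error).** $Y=b+\varepsilon$, where $\varepsilon\sim N(0,\Sigma)$ is independent of $(b,T)$. The distribution of $T$ is continuous. For known $R\in(0,\infty]$ and $\sigma\in[1,\infty)$, we have $|b|\le R$ and $I\preceq\Sigma\preceq\sigma^2I$.

The vector $b$ contains the true marker values. Those due after the event play no role and can be set to zero. Any known positive lower bound on the eigenvalues of $\Sigma$ becomes $1$ after a change of units. The joint law $\Pi$ of $(b,T)$ is otherwise arbitrary. We write $\theta=(\Pi,\Sigma)$, and $\Theta$ for the set of pairs allowed by Assumption 1.

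**Assumption 2 (Dropout based on past measurements).** There is a random element $\xi$, independent of $(b,T,\varepsilon)$, such that each withdrawal time $C_j\in[t_j,t_{j+1}]\cup\{\infty\}$, $j=1,\dots,M$, is a measurable function of $(H_j,\xi)$. The censoring time is $C=\min_jC_j$.

These functions are unknown. They may describe random loss to follow-up, deterministic withdrawal, or censoring at the first missed visit.

We observe $T^*=\min(T,C)$, the event indicator, and the measurements at attended visits. The set of subjects measured at visit $j$ is $\mathcal A_j$, with $\mathcal A_1=\{1,\dots,n\}$. For $t\in[t_j,t_{j+1}]$, put
$$
\mathcal R_j(t)=\{i\in\mathcal A_j:T_i>t,\ C_{ij}>t\},\qquad \mathcal A_{j+1}=\mathcal R_j(t_{j+1}).
$$

For a landmark $\ell\in[0,\tau)$, let $H(\ell)$ collect the measurements due by time $\ell$. The target is
$$
S_\ell(t\mid h)=\Pr\{T>t\mid T>\ell,\ H(\ell)=h\}.
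$$
By Assumption 2, further conditioning on $C>\ell$ does not change it, at histories where this is possible.

### 2.2 A kernel product-limit estimator

Let $k(x,y)=\exp(-|x-y|^2/2)$. Since $\Sigma\succeq I$, we may write $Y=X+Z$, with $Z$ standard normal and independent of $(X,T)$. For $h\in\mathbb R^{qj}$, define
$$
f_t(h)=\mathbb E\big[k(h,X_{1:j})\,\mathbf 1\{T>t\}\big]. \tag{1}
$$
Then $(2\pi)^{-qj/2}f_t$ is the density of $H_j$ on the event $\{T>t\}$, and
$$
S_\ell(t\mid h)=f_t(h)/f_\ell(h).
$$
We set $0/0=1$. Primes denote the same quantities under another parameter $\theta'$.

A subject at risk with history $h$ has hazard $-df_t(h)/f_t(h)$, whatever the dropout rule. The increments of $f_t$ can therefore be estimated by a regression within the risk set, in the spirit of Aalen (1989).

For a set $\mathcal R$ of subjects, define
$$
K_j(\mathcal R)=\big(k(H_{ij},H_{i'j})\big)_{i,i'\in\mathcal R},\qquad
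P_j(\mathcal R)=K_j(\mathcal R)\{I+K_j(\mathcal R)\}^{-1}.
$$
For $j=0$, all entries of $K_j$ equal one. We maintain a vector $v$ of estimates of $f_t(H_{ij})$, indexed by the subjects at risk. When subject $i$ has the event, we subtract from $v$ the $i$th column of $P_j$, multiplied by $v_i$. If $P_j$ were plain averaging and $v$ were constant, this would be the Kaplan–Meier update. A withdrawal only deletes a coordinate, so it cannot increase the Euclidean error of $v$.

New measurements enter through a sinc kernel, as in density estimation for normal mixtures (Kim, 2014):
$$
J(y)=\prod_{s=1}^q\sqrt{\frac2\pi}\,\frac{\sin(Wy_s)}{y_s},\qquad W=\sqrt{\log(q^2n)}.
$$

### 2.3 Dynamic prediction algorithm

Algorithm 1 keeps every parameter that agrees with these estimates and inverts the resulting survival band. Optimizing over a confidence set for a mixing law is the localization principle of Ignatiadis and Wager (2022). Radii based on log-determinants are familiar from sequential regression (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011).

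---

**Algorithm 1: Dynamic prediction without censoring weights**

**Inputs:** the data; the bounds $R,\sigma$; levels $\alpha,\delta\in(0,1)$; a landmark $\ell$ and a history $h$.

**Step 1.** Set $\lambda=\log(2M/\delta)$, $\beta_0=0$, $\gamma_0=\log(1+n)$, and $v_i=1$ for all $i$. Carry out Steps 2–4 for $j=1,\dots,M$.

**Step 2.** For $i\in\mathcal A_j$, compute
$$
\tilde v_i=\sum_{i'\in\mathcal A_j}P_{j-1}(\mathcal A_j)_{ii'}\,v_{i'}\,J(Y_{ij}-Y_{i'j}),
$$
and replace $v$ by $P_j(\mathcal A_j)\tilde v$.

**Step 3.** Process the exits from $\mathcal A_j$ up to $t_{j+1}$ in time order. At a withdrawal, delete the subject. At an event of subject $i$, with current risk set $\mathcal R\ni i$, replace $v$ by $v-v_iP_j(\mathcal R)_{\cdot i}$ and then delete $i$. Denote the values at time $t$ by $v_{ij}(t)$, $i\in\mathcal R_j(t)$.

**Step 4.** Set $\gamma_j=\log\det\{I+K_j(\mathcal A_j)\}$ and
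$$
a_j=W^q\big\{\beta_{j-1}+1+\sqrt{\gamma_{j-1}}\,(1+\sqrt{2\lambda})\big\}+2,\qquad
\beta_j=a_j+\sqrt{2\gamma_j}+4\lambda+2.
$$

**Step 5.** Let $\widehat\Theta$ consist of all $\theta'\in\Theta$ such that
$$
\sum_{i\in\mathcal R_j(t)}\{v_{ij}(t)-f'_t(H_{ij})\}^2\le\beta_j^2
\quad\text{for all }j\text{ and all }t\in[t_j,t_{j+1}]. \tag{2}
$$
If there are none, put $\widehat\Theta=\Theta$. Let $\underline S_\ell$ and $\overline S_\ell$ be the pointwise infimum and supremum of $S'_\ell$ over $\widehat\Theta$.

**Step 6.** Return $\widehat I_\ell(h)=[\widehat L,\widehat U]$, where $\inf\emptyset=\infty$ and
$$
\widehat L=\sup\{t\in[\ell,\tau]:\underline S_\ell(t\mid h)\ge1-\alpha/2\},\qquad
\widehat U=\inf\{t\in[\ell,\tau]:\overline S_\ell(t\mid h)\le\alpha/2\}.
$$

---

For any interval method $\widehat I_\ell$, define the individual coverage of a new subject by
$$
\mathrm{Cov}_\ell(h)=\Pr\{T_{n+1}\in\widehat I_\ell(h)\mid T_{n+1}>\ell,\ H_{n+1}(\ell)=h,\ \text{data}\}.
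$$

**Theorem 1 (Finite-sample validity).** *Under Assumptions 1 and 2, the true parameter satisfies (2) with probability at least $1-\delta$. On that event,*
$$
\underline S_\ell(t\mid h)\le S_\ell(t\mid h)\le\overline S_\ell(t\mid h)
\quad\text{and}\quad \mathrm{Cov}_\ell(h)\ge1-\alpha
$$
*for all $\alpha\in(0,1)$, all $\ell\in[0,\tau)$ with $\Pr(T>\ell)>0$, all $h$, and all $t\in[\ell,\tau]$.*

For $\delta<\alpha$, running the algorithm at level $\alpha-\delta$ gives coverage at least $1-\alpha$ after averaging over the data.

The theorem also supplies a coverage diagnostic. On the same event, any interval $[L,U]\subset[\ell,\tau]$ has individual coverage between $\underline S_\ell(L\mid h)-\overline S_\ell(U\mid h)$ and $\overline S_\ell(L\mid h)-\underline S_\ell(U\mid h)$. This includes conformal intervals computed from the same data.

### 2.4 Evaluation metrics

We measure the error of the band by
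$$
w_\ell(h)=\sup_{\theta'\in\widehat\Theta}\ \sup_{t\in[\ell,\tau]}|S'_\ell(t\mid h)-S_\ell(t\mid h)|.
$$
The band has width at most $2w_\ell(h)$. Let $\bar w_\ell$ be the average of $w_\ell(h)$ under the law of $H(\ell)$ given $T>\ell$.

The upper endpoint is infinite when too much probability lies beyond the horizon. When this is not the case, $w_\ell$ controls the excess coverage. Precisely, on the event of Theorem 1,
$$
S_\ell(\tau\mid h)\le\alpha/4
\quad\Longrightarrow\quad
0\le\mathrm{Cov}_\ell(h)-(1-\alpha)\le4w_\ell(h). \tag{3}
$$
We compare arbitrary interval methods through the expected coverage error
$$
\mathrm{Err}_\ell=\mathbb E\big[\,|\mathrm{Cov}_\ell\{H_{n+1}(\ell)\}-(1-\alpha)|\ \big|\ T_{n+1}>\ell\big].
$$

## 3 Rates of convergence

We replace positivity by the requirement that some subjects reach the horizon:
$$
\Pr(T^*>\tau)\ge p>0. \tag{4}
$$
This says nothing about which histories they have. We consider three scenarios, each including Assumptions 1 and 2 and condition (4).

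- **Scenario A.** $R<\infty$, and the dropout rule is arbitrary.
- **Scenario B.** $R<\infty$, and $\Pr(C>\tau\mid Y=y)\ge g_0>0$ on some translate of a nonempty open cone. This covers positivity. It also covers withdrawal whenever a marker exceeds an upper threshold, for which the cone is an orthant.
- **Scenario C.** $R=\infty$, the dropout rule is arbitrary, and $\mathbb E\exp(c_0|b|^2)<\infty$ for some $c_0>0$. This covers mixed models with Gaussian random effects on a common visit schedule.

### 3.1 Upper bounds

**Theorem 2 (Accuracy without positivity).** *Run Algorithm 1 with $\delta=1/n$.*

*(A) In Scenario A, there are constants $B,n_0$, depending only on $(q,M,R,\sigma,p)$, such that for $n\ge n_0$, with probability at least $1-3/n$,*
$$
\sup_{\ell\in[0,\tau)}\bar w_\ell\le n^{-1/4+B/\log\log n}.
$$

*(B) In Scenario B, the same statement holds with $1/2$ in place of $1/4$. The constants also depend on $g_0$ and the translated cone.*

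*(C) For each fixed law and rule in Scenario C, $w_\ell(h)\to0$ in probability for every $\ell\in[0,\tau)$ and every $h$.*

The algorithm uses neither $p$ nor the cone, so it attains the faster rate whenever Scenario B holds. Averaging over subjects still under observation at $\ell$ changes the bounds by at most a factor $1/p$.

### 3.2 Lower bounds

Consider the following *reference-range rule*, with $a>0$ fixed. A subject is withdrawn at the last visit if the first marker measured there lies outside $[-a,a]$, and there is no other censoring.

**Theorem 3 (Limits for all interval methods).** *Fix $M\ge2$, $\ell\in[0,t_M)$, $\alpha\in(0,1)$ and $R\in(0,\infty)$. Let $\Sigma=I$ and $p=\alpha\Pr\{|N(0,1)|\le a\}/32$. There are constants $B,c>0$ such that the following holds for all large $n$. For every interval method, even one that knows $\Sigma$ and the dropout rule, each statement below holds for some law satisfying (4) and $S_\ell(\tau\mid h)\le\alpha/4$ for all $h$.*

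*(A) Under the reference-range rule, with $|b|\le R$, we have $\mathrm{Err}_\ell\ge n^{-1/4-B/\log\log n}$.*

*(B) Without censoring, with $b=0$, we have $\mathrm{Err}_\ell\ge cn^{-1/2}$.*

*(C) Under the reference-range rule, with $\mathbb E\exp(|b|^2/2)\le2$, we have $\mathrm{Err}_\ell\ge n^{-B/\log\log n}$.*

Combining Theorems 2 and 3 with (3), and taking $a$ large enough, gives the minimax rates.

**Corollary 1 (The cost of losing positivity).** *Fix $q$, $M\ge2$, $R<\infty$, $\sigma$, $\alpha$, a landmark $\ell<t_M$, and $0<p<\alpha/32$. Among laws with $S_\ell(\tau\mid h)\le\alpha/4$ for all $h$,*
$$
\inf_{\widehat I}\ \sup_{\text{Scenario A}}\mathrm{Err}_\ell=n^{-1/4+o(1)},
\qquad
\inf_{\widehat I}\ \sup_{\text{Scenario B}}\mathrm{Err}_\ell=n^{-1/2+o(1)}.
$$
*In Scenario B, the translated cone and $g_0\le1$ are held fixed. Algorithm 1 with $\delta=1/n$ attains both rates.*

The exponent $1/4$ has a simple explanation, up to factors exponential in a degree $m$. On a bounded range, a Gaussian mixture is a Gaussian density times a polynomial of degree $m$, with error $m^{-m}$. The data resolve this expansion up to $m^{-m}\approx n^{-1/2}$. Prediction averages over future measurements outside the range, and this multiplies the error by the Gaussian moment $m^{m/2}\approx n^{1/4}$.

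## 4 Conclusions

With scheduled visits and Gaussian measurement error, individually valid dynamic PIs require no survival model, no censoring model and no positivity. For bounded true marker values, one-sided withdrawal rules leave the root-$n$ exponent intact. A two-sided reference range can halve it, and no rule satisfying (4) does worse.

The results establish what is statistically attainable. The radii are conservative, the constants grow quickly with $q$ and $M$, and we have not implemented the optimization in Step 5, whose constraints are convex in $\Pi'$ for fixed $\Sigma'$. The extrapolation relies on the errors being exactly Gaussian. Discrete baseline covariates can be handled by stratification. Irregular visit times, continuous covariates measured without error, and dropout driven by unobserved marker values are not covered.

---

# Supplementary Material

Throughout, $B$ and $c$ denote positive constants that may change from line to line. They depend only on the quantities allowed in the theorem being proved.

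## S1 Finite-sample accuracy on the risk set

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ in the relevant dimension, with norm $\|\cdot\|$. Since $\|k(\cdot,x)\|=1$, equation (1) gives
$$
0\le f_t\le1,\qquad \|f_t\|\le1,\qquad \|f_s-f_t\|\le\Pr(s<T\le t)\quad(s<t).
$$
Thus $t\mapsto f_t$ is continuous in $\mathcal H$, with total variation at most one.

Fix $j$ and put $k_i=k(\cdot,H_{ij})$. For a set $\mathcal R$ of subjects, define
$$
A_{\mathcal R}=I+\sum_{i\in\mathcal R}k_i\otimes k_i,\qquad
\|g\|_{\mathcal R}^2=\langle g,A_{\mathcal R}g\rangle=\|g\|^2+\sum_{i\in\mathcal R}g(H_{ij})^2.
$$
The matrix $P=P_j(\mathcal R)$ has entries $\langle k_i,A_{\mathcal R}^{-1}k_{i'}\rangle$. It satisfies $0\preceq P\preceq I$, and $P_{ii}\le1/2$ because $A_{\mathcal R}\succeq I+k_i\otimes k_i$. Cramer's rule gives
$$
P_{ii}\le-\log(1-P_{ii})=\log\frac{\det\{I+K_j(\mathcal R)\}}{\det\{I+K_j(\mathcal R\setminus\{i\})\}}. \tag{S1}
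$$
In particular, the determinant decreases when a subject is removed. Applying $x/(1+x)\le\log(1+x)$ to the eigenvalues of $K_j(\mathcal R)$ shows that $\operatorname{tr}P^2\le\gamma_j$ whenever $\mathcal R\subset\mathcal A_j$. This also holds for $j=0$, with $\mathcal A_0=\mathcal A_1$.

The vectors in Steps 2 and 3 are evaluations of a function $\hat f_t\in\mathcal H$. It starts from
$$
\hat f_{t_j}=A_{\mathcal A_j}^{-1}\sum_{i\in\mathcal A_j}\tilde v_ik_i,
$$
and at an event of subject $i$ it changes by $-\hat f_{t-}(H_{ij})A_{\mathcal R}^{-1}k_i$.

Let $\mathcal F_j^-$ be generated by all $\xi_i$ and the data preceding the measurements at visit $j$. Let $\mathcal F_j$ also include those measurements.

**Lemma 1 (Update at a visit).** *Suppose that the vector entering Step 2 satisfies $\sum_{i\in\mathcal A_j}\{v_i-f_{t_j}(H_{i,j-1})\}^2\le\beta_{j-1}^2$. Then, given $\mathcal F_j^-$, with probability at least $1-e^{-\lambda}$,*
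$$
\|\hat f_{t_j}-f_{t_j}\|_{\mathcal A_j}\le a_j.
$$

*Proof.* Write $f=f_{t_j}$, $h_i=H_{i,j-1}$, $K=K_{j-1}(\mathcal A_j)$ and $P=P_{j-1}(\mathcal A_j)$. For $\omega\in\mathbb R^q$, set
$$
f^\omega(h)=e^{-|\omega|^2/2}\,\mathbb E\big[e^{\mathrm i\omega^\top X_j}k(h,X_{1:j-1})\mathbf 1\{T>t_j\}\big].
$$
This function has norm at most one in the complexification of $\mathcal H$. Fourier inversion gives
$$
f(h,y)=(2\pi)^{-q/2}\int e^{-\mathrm i\omega^\top y}f^\omega(h)\,d\omega.
$$
The contribution from outside $Q=[-W,W]^q$ is at most $qe^{-W^2/2}=n^{-1/2}$ in absolute value. Moreover, $J(y)=(2\pi)^{-q/2}\int_Qe^{-\mathrm i\omega^\top y}\,d\omega$.

By Assumption 2, given $\mathcal F_j^-$, the variables
$$
\zeta_i^\omega=f(h_i)e^{\mathrm i\omega^\top Y_{ij}}-f^\omega(h_i),\qquad i\in\mathcal A_j,
$$
are independent and centred, with $\mathbb E|\zeta_i^\omega|^2\le1$. Let $\mathbf f^\omega=(f^\omega(h_i))_i$. Then
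$$
P\big(v_ie^{\mathrm i\omega^\top Y_{ij}}\big)_i-\mathbf f^\omega
=P\big(\{v_i-f(h_i)\}e^{\mathrm i\omega^\top Y_{ij}}\big)_i+P\zeta^\omega-(I-P)\mathbf f^\omega.
$$
The first term has norm at most $\beta_{j-1}$. The last has norm at most one, because $(I+K)^{-1}K(I+K)^{-1}\preceq I$.

Let $V$ be the average of $|P\zeta^\omega|$ over $\omega\in Q$. Since $(2\pi)^{-q/2}\operatorname{vol}(Q)\le W^q$, Minkowski's inequality shows that $u=(\tilde v_i-f(H_{ij}))_i$ satisfies
$$
|u|\le W^q(\beta_{j-1}+1+V)+1.
$$
Conditionally, $\mathbb EV\le(\operatorname{tr}P^2)^{1/2}\le\sqrt{\gamma_{j-1}}$. Changing $Y_{ij}$ changes $V$ by at most $2|P_{\cdot i}|$. By the bounded differences inequality, $V\le\sqrt{\gamma_{j-1}}(1+\sqrt{2\lambda})$ with probability at least $1-e^{-\lambda}$.

Finally,
$$
\hat f_{t_j}-f=A_{\mathcal A_j}^{-1}\sum_iu_ik_i-A_{\mathcal A_j}^{-1}f.
$$
Its $\|\cdot\|_{\mathcal A_j}$-norm is at most $\{u^\top P_j(\mathcal A_j)u\}^{1/2}+\|f\|\le|u|+1\le a_j$. ∎

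**Lemma 2 (Updates between visits).** *Suppose that $\|\hat f_{t_j}-f_{t_j}\|_{\mathcal A_j}\le a_j$. Then, given $\mathcal F_j$, with probability at least $1-e^{-\lambda}$,*
$$
\|\hat f_t-f_t\|_{\mathcal R_j(t)}\le\beta_j\qquad\text{for all }t\in[t_j,t_{j+1}].
$$

*Proof.* Given $\mathcal F_j$, the quantities $a_j,\beta_j,\gamma_j$ and $C_{ij}$, $i\in\mathcal A_j$, are constants. The event times of these subjects are independent, with continuous survival functions $f_t(H_{ij})/f_{t_j}(H_{ij})$. Almost surely, no event is tied with another event or with a withdrawal.

Write $f_i(t)=f_t(H_{ij})$, and let $N_i$ count the observed event of subject $i$. Its compensator $\Lambda_i$ is continuous and has increments $-df_i/f_i$ while $i$ is at risk. Thus $N_i-\Lambda_i$ is a martingale.

Put $e_t=\hat f_t-f_t$ and $e_i(t)=e_{t-}(H_{ij})$. Let $\varsigma$ be the first time at which $\|e_t\|_{\mathcal R_j(t)}\ge\beta_j$, and stop all processes at $\varsigma\wedge t_{j+1}$. Then $\|e_{t-}\|\le\beta_j$ and $|e_i|\le\beta_j$.

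We track the squared norm of $e_t$. Removing a subject cannot increase it. The update at an event of subject $i$ changes it by
$$
-2(f_i+e_i)e_i+(f_i+e_i)^2P_{ii}\le-2e_if_i-e_i^2+2P_{ii},
$$
where we used $P_{ii}\le1/2$ and $f_i\le1$. By (S1), the terms $P_{ii}$ sum to at most $\gamma_j$ over all events. Between exits, the squared norm has differential
$$
-2\langle e_t,df_t\rangle+2\sum_ie_if_i\,d\Lambda_i,
$$
and the first term integrates to at most $2\beta_j$. Therefore
$$
\|e_t\|_{\mathcal R_j(t)}^2\le a_j^2+2\gamma_j+2\beta_j+\Xi_t,\qquad
\Xi_t=-2\sum_i\int e_if_i\,d(N_i-\Lambda_i)-\sum_i\int e_i^2\,dN_i,
$$
with integrals over $(t_j,t]$.

The predictable processes $z_i=-e_if_i/(2\beta_j)$ satisfy $|z_i|\le1/2$ and $z_i^2\le e_i^2/(4\beta_j)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$
\exp\{\Xi_t/(4\beta_j)\}\le\exp\Big\{\sum_i\int\log(1+z_i)\,dN_i-\sum_i\int z_i\,d\Lambda_i\Big\}.
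$$
The right side is the stochastic exponential of $\sum_i\int z_i\,d(N_i-\Lambda_i)$, a nonnegative local martingale starting at one. By Ville's inequality, $\sup_t\Xi_t\le4\beta_j\lambda$ with probability at least $1-e^{-\lambda}$. On that event,
$$
\|e_t\|_{\mathcal R_j(t)}^2\le a_j^2+2\gamma_j+\beta_j(2+4\lambda)<\beta_j^2
$$
for all $t\le\varsigma\wedge t_{j+1}$. By right-continuity, this rules out $\varsigma\le t_{j+1}$. ∎

**Proof of Theorem 1 and of (3).** The hypothesis of Lemma 1 holds for $j=1$. The conclusion of Lemma 2 at $t_{j+1}$ is the hypothesis of Lemma 1 at the next visit. Hence the true parameter satisfies (2), except with probability at most $2Me^{-\lambda}=\delta$.

On this event, the band contains $S=S_\ell(\cdot\mid h)$. Continuity gives $S(\widehat L)\ge1-\alpha/2$ and $S(\widehat U)\le\alpha/2$, where $S(\infty)=0$. This proves the coverage claim.

For (3), write $w=w_\ell(h)$. If $w>\alpha/4$, the excess coverage is at most $\alpha<4w$. Otherwise $\overline S_\ell(\tau\mid h)\le\alpha/2$, so $\widehat U\le\tau$. The definitions of the endpoints and continuity then give $S(\widehat U)\ge\alpha/2-w$ and $S(\widehat L)\le1-\alpha/2+w$. ∎

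## S2 From the risk set to the population

For $t\in[t_j,t_{j+1}]$, define
$$
G_{j,t}(h)=\Pr(C_1=\dots=C_{j-1}=\infty,\ C_j>t\mid H_j=h).
$$
On the event $\{i\in\mathcal R_j(t)\}$, the history $H_{ij}$ has density $(2\pi)^{-qj/2}G_{j,t}f_t$. Under (4), it follows that $\int G_{j,t}f_t\ge p$.

**Lemma 3 (Population error).** *In each of the three scenarios, with $\delta=1/n$ and $n$ large, the following holds with probability at least $1-3/n$. The true parameter satisfies (2), and every $\theta'\in\widehat\Theta$ satisfies*
$$
\int_{\mathbb R^{qj}}(f_t-f'_t)^2\,G_{j,t}f_t\le\epsilon_n^2
\quad\text{for all }j\text{ and all }t\in[t_j,t_{j+1}], \tag{S2}
$$
*where $\epsilon_n=n^{-1/2}(\log n)^B$.*

*Proof.* Choose $s_n=B\sqrt{\log n}$, with $B\ge1$, so that $\Pr(|Y|>s_n)\le n^{-2}$. With probability at least $1-1/n$, all histories have norm at most $s_n$.

The functions $e^{-|y|^2/2}y^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$, form an orthonormal basis of $\mathcal H$. Let $\mathcal V$ be the span of those of degree less than $m=\lceil e^2s_n^2\rceil$. Its dimension $d_n$ is at most $m^{qM}$. For $|y|\le s_n$,
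$$
\operatorname{dist}\{k(\cdot,y),\mathcal V\}^2=e^{-|y|^2}\sum_{r\ge m}\frac{|y|^{2r}}{r!}\le(es_n^2/m)^m\le n^{-2}. \tag{S3}
$$
Thus $K_j(\mathcal A_j)$ is a sum of two positive semidefinite matrices. One has rank at most $d_n$ and trace at most $n$, and the other has trace at most one. It follows that $\gamma_j\le d_n\log(1+n)+1$, and so $\max_j\beta_j\le(\log n)^B$.

Take a $1/n$-net of the ball of radius two in $\mathcal V$, with at most $(5n)^{d_n}$ elements. By (S3), every difference $g=f_t-f'_t$ is within $3/n$ of a net element $\tilde g$, uniformly on $|y|\le s_n$.

For fixed $j$, the events $\{i\in\mathcal R_j(t)\}$ are nested. Group them according to which interval $((r-1)/n,r/n]$, $0\le r\le n$, contains their probability. Let $E_{ir}$ be the intersection of a nonempty group. Each event in the group contains $E_{ir}$ and exceeds it in probability by at most $1/n$.

Consider the variables
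$$
V_i=\tilde g(H_{ij})^2\,\mathbf 1\{|H_{ij}|\le s_n\}\,\mathbf 1_{E_{ir}}\in[0,4].
$$
Chernoff's inequality gives $\Pr(\sum_iV_i\le n\mathbb EV_1/2)\le\exp(-n\mathbb EV_1/32)$. Hence, for $x>0$, the bound $n\mathbb EV_1\le2\sum_iV_i+32x$ fails with probability at most $e^{-x}$. With $x=(\log n)^B$, it holds for all $j,r,\tilde g$ simultaneously with probability at least $1-1/n$.

On the event of Theorem 1, both $\theta$ and $\theta'$ satisfy (2), so $\sum_{i\in\mathcal R_j(t)}g(H_{ij})^2\le4\beta_j^2$. The two approximations contribute errors of order $1/n$, and we obtain
$$
\mathbb E\big[g(H_{1j})^2\mathbf 1\{1\in\mathcal R_j(t)\}\big]\le(8\beta_j^2+32x+B)/n,
$$
where $g$ is held fixed in the expectation. This proves (S2). ∎

## S3 Extrapolation to unobserved histories

Let $\mathbb B(s)$ be the centred ball of radius $s$ in $\mathbb R^d$. We use the following inequality of Brudnyi and Ganzburg (1973). If a measurable set $E\subset\mathbb B(s)$ has relative volume at least $\pi_0>0$, then every real polynomial $Q$ of degree at most $m$ satisfies
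$$
\sup_{\mathbb B(s)}|Q|\le(4d/\pi_0)^m\sup_E|Q|.
$$
Combining polynomial truncation with growth bounds is a standard route to extrapolation; see Demanet and Townsend (2019) and Daskalakis et al. (2021). We need the following form.

**Lemma 4 (Polynomial extrapolation).** *Let $D$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$. Suppose that $|D|\le\eta$ on such a set $E$, and that $|D(z)|\le\mathsf M$ for complex $|z|\le r$. If $y\in\mathbb R^d$ and $x=\max(|y|,s)\le r/2$, then for every integer $m\ge1$,*
$$
|D(y)|\le B_*^m\{\eta(x/s)^m+\mathsf M(x/r)^m\},\qquad B_*=32d/\pi_0.
$$

*Proof.* Let $Q$ be the Taylor polynomial of $D$ at zero of degree $m-1$. Cauchy's estimate on complex lines gives $|D(y)-Q(y)|\le2\mathsf M(|y|/r)^m$ for $|y|\le r/2$. Therefore
$$
\sup_{\mathbb B(s)}|Q|\le(4d/\pi_0)^m\{\eta+2\mathsf M(s/r)^m\}.
$$
Chebyshev's growth bound on the line through $0$ and $y$ gives $|Q(y)|\le(2x/s)^m\sup_{\mathbb B(s)}|Q|$. Adding the Taylor remainder proves the claim. ∎

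**Proposition 1 (Square-root stability).** *In Scenario A, let $f=f_t$, $f'=f'_t$ and $G=G_{j,t}$ on $\mathbb R^d$, where $d=qj$, $t\in[t_j,t_{j+1}]$ and $\theta'\in\Theta$. Suppose that $\int(f-f')^2Gf\le\epsilon^2$, with $\epsilon>0$ sufficiently small. Define $\rho>1$ by $\rho^\rho=1/\epsilon$. Then*
$$
|f(y)-f'(y)|\le e^{B\rho}\sqrt\epsilon\;e^{-|y|^2/(4\sigma^2)}\qquad\text{for all }y\in\mathbb R^d.
$$
*In Scenario B, $\sqrt\epsilon$ can be replaced by $\epsilon$.*

*Proof.* Let $\Omega$ be the inverse of the error covariance for the first $j$ visits, so that $\sigma^{-2}I\preceq\Omega\preceq I$. Then $f(y)=e^{-y^\top\Omega y/2}g(y)$, where
$$
g(z)=(\det\Omega)^{1/2}\,\mathbb E\big[\exp(z^\top\Omega b_{1:j}-b_{1:j}^\top\Omega b_{1:j}/2)\,\mathbf 1\{T>t\}\big].
$$
For complex $z$, we have $|g(z)|\le g(0)e^{R|z|}\le e^{R|z|}$. For real $y$, we have $g(y)\ge g(0)e^{-R|y|}$. The same bounds hold for $g'$, and (4) gives $g(0)\ge c$.

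Let $\kappa\le1$ be the operator norm of $\Omega-\Omega'$, and put
$$
D(z)=e^{z^\top\Omega z/2}\{f(z)-f'(z)\}=g(z)-e^{z^\top(\Omega-\Omega')z/2}g'(z).
$$
Then
$$
|D(z)|\le2\exp(\kappa|z|^2/2+R|z|). \tag{S4}
$$

*Step 1: a set on which $D$ is small.* Choose a constant $s_0\ge1$ with $\int_{|y|>s_0}f\le p/4$. Since $\int Gf\ge p$ and $Gf\le1$, the set
$$
\big\{y\in\mathbb B(s_0):G(y)f(y)\ge p/(4\operatorname{vol}\mathbb B(s_0))\big\}
$$
has volume at least $p/2$. By Markov's inequality, it has a subset $E$ of volume at least $p/4$ on which $|f-f'|\le B\epsilon$, and hence $|D|\le B\epsilon$. Evaluating at a point of $E$ shows that $g'(0)\ge c$ when $\epsilon$ is small.

*Step 2: the covariances are close.* We claim that $\kappa\le B/\rho$. Suppose $\kappa>0$, and let $u$ be a unit eigenvector of $\Omega-\Omega'$ with eigenvalue $\pm\kappa$. Put $x=B_1/\kappa$, where $B_1\ge\max(s_0,e)$ is a large constant.

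The ratio of the two terms in $D(xu)$ is $e^{\pm B_1x/2}g'(xu)/g(xu)$. Here $g'(xu)/g(xu)$ lies between $ce^{-2Rx}$ and $c^{-1}e^{2Rx}$. For large $B_1$, the ratio therefore lies outside $(1/2,2)$, and
$$
|D(xu)|\ge g(xu)/2\ge e^{-B_2x}.
$$

Apply Lemma 4 with $s=s_0$ and $r=eB_*x$. Since $\kappa x=B_1$, inequality (S4) allows $\mathsf M=e^{B_3x}$. We obtain
$$
e^{-B_2x}\le B\epsilon(B_*x)^m+e^{B_3x-m}.
$$
Taking $m=\lceil(B_2+B_3)x\rceil+1$ yields $\rho\log\rho=\log(1/\epsilon)\le Bx\log x$. Thus $x\ge c\rho$, which proves the claim.

*Step 3: extrapolation.* By Step 2 and (S4), $|D(z)|\le e^{B\rho}$ for $|z|\le\rho$. Suppose that $|D|\le\eta$ on a fixed fraction of $\mathbb B(s)$, where $s\le\min(\sqrt m,\rho/2)$. We have
$$
\max(|y|,s)^m\,e^{-|y|^2/(4\sigma^2)}\le(Bm)^{m/2}.
$$
Lemma 4 with $r=\rho$ then gives, for $|y|\le\rho/2$,
$$
|f(y)-f'(y)|\le B^mm^{m/2}\{\eta s^{-m}+e^{B\rho}\rho^{-m}\}\,e^{-|y|^2/(4\sigma^2)}. \tag{S5}
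$$

In Scenario A, take $s=s_0$, $\eta=B\epsilon$ and $m=\lceil\rho\rceil$. The factor in front of the Gaussian in (S5) is at most $e^{B\rho}\rho^{-\rho/2}=e^{B\rho}\sqrt\epsilon$.

In Scenario B, $G\ge g_0$ on the projection of the translated cone onto the first $j$ visits. This projection is again a translated open cone, so it fills a fixed fraction of $\mathbb B(\sqrt\rho)$ for large $\rho$. On that part of the ball, $Gf\ge e^{-B\rho}$. Markov's inequality gives $|D|\le e^{B\rho}\epsilon$ on half of it. Take $s=\sqrt\rho$, $\eta=e^{B\rho}\epsilon$ and $m=\lceil2\rho\rceil$. The factor in (S5) is now at most $e^{B\rho}\epsilon$.

Finally, for $|y|>\rho/2$ and large $\rho$, both $f(y)$ and $f'(y)$ are at most
$$
e^{-|y|^2/(2\sigma^2)+R|y|}\le e^{-c\rho^2}e^{-|y|^2/(4\sigma^2)}\le\epsilon\, e^{-|y|^2/(4\sigma^2)}.
$$
∎

**Proof of Theorem 2.** Work on the event of Lemma 3.

*Parts (A) and (B).* For $\epsilon=\epsilon_n$, we have $\rho\le B\log n/\log\log n$. Let $r_n=n^{-1/4+B/\log\log n}$ in Scenario A, with $1/2$ replacing $1/4$ in Scenario B. Apply Proposition 1 and integrate out the measurements due after $\ell$. For every $\theta'\in\widehat\Theta$, every history $h$ at $\ell$, and every $t\in[\ell,\tau]$,
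$$
|f_t(h)-f'_t(h)|\le r_ne^{-|h|^2/(4\sigma^2)}.
$$
The identity
$$
S'_\ell-S_\ell=\frac{f'_t-f_t+S'_\ell(f_\ell-f'_\ell)}{f_\ell}
$$
and the bound $0\le S'_\ell\le1$ now give $w_\ell(h)\le2r_ne^{-|h|^2/(4\sigma^2)}/f_\ell(h)$. Given $T>\ell$, the history has density at most $f_\ell/p$. Integrating proves both parts.

*Part (C).* Take any sequence $\theta^{(n)}\in\Theta$ satisfying (S2). It suffices to prove that $S_\ell^{(n)}(\cdot\mid h)\to S_\ell(\cdot\mid h)$ uniformly on $[\ell,\tau]$.

Fix $j$ and $t\in[t_j,t_{j+1}]$. By (1), the functions $f_t^{(n)}$ are entire and bounded by $e^{|\operatorname{Im}z|^2/2}$, so they form a normal family. By (S2) and Fatou's lemma, every subsequential limit equals $f_t$ on a set of positive measure, and hence everywhere. Thus $f_t^{(n)}\to f_t$ pointwise on $\mathbb R^{qj}$.

Suppose that $\Pr^{(n)}(T>t_j)\to\Pr(T>t_j)$, which is trivially true for $j=1$. Scheffé's lemma gives convergence in $L^1$ at $t=t_j$. The domination $f_t^{(n)}\le f_{t_j}^{(n)}$ extends it to every $t\in[t_j,t_{j+1}]$. In particular, $\Pr^{(n)}(T>t_{j+1})\to\Pr(T>t_{j+1})$. By induction, convergence in $L^1$ holds for all $j$.

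The marginals on earlier visits also converge in $L^1$. They are uniformly Lipschitz by (1), so they converge pointwise. Hence $S_\ell^{(n)}(t\mid h)\to S_\ell(t\mid h)$ for each $t\in[\ell,\tau]$. The convergence is uniform because these functions are monotone and the limit is continuous. ∎

## S4 Lower bounds

The construction is an explicit form of moment matching; compare Cai and Low (2011).

**Proof of Theorem 3.** Let $F_0$ be a continuous distribution function, strictly increasing on $[t_M,\infty)$, with $F_0(t_M)=0$ and $F_0(\tau)=1-\alpha/8$. Set $T=F_0^{-1}(U)$, where $U$ takes values in $(0,1)$. Write
$$
\psi_0(u)=0,\qquad\psi_1(u)=\cos2\pi u,\qquad\psi_2(u)=\sin2\pi u.
$$

*Step 1: reduction to three laws.* Suppose that three laws, indexed by $r=0,1,2$, have the following properties for some $\mu\in(0,1]$.

1. $H(\ell)$ is standard normal and independent of $U$.
2. $U$ has density $1+\mu\psi_r/2$.
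3. The laws of the observed sample under $r=1,2$ are within total variation distance $1/8$ of its law under $r=0$.

Then $S_\ell(\tau\mid h)\le3\alpha/16<\alpha/4$. An interval whose image under $F_0$ has endpoints $u_1\le u_2$ has coverage
$$
u+\frac\mu2\int_{u_1}^{u_2}\psi_r,\qquad u=u_2-u_1.
$$
The two integrals for $r=1,2$ form a vector of length $\sin(\pi u)/\pi$.

Put $\alpha_0=\min(\alpha,1-\alpha)$. If $|u-(1-\alpha)|>\alpha_0/2$, the coverage error under law $0$ exceeds $\alpha_0/2$. Otherwise $\sin(\pi u)\ge\alpha_0$, and the coverage under law $1$ or $2$ differs from $u$ by at least $\mu\alpha_0/9$. In both cases, the coverage error is at least $\mu\alpha_0/18$ under one of the three laws.

Fix $h$, and let $E_r$ be the event that the reported interval has at least this error under law $r$. These three events cover the sample space, so property 3 gives $\sum_r\Pr_r(E_r)\ge3/4$. Integrating over the common law of $H(\ell)$, we find that one of the three laws has
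$$
\mathrm{Err}_\ell\ge\mu\alpha_0/72. \tag{S6}
$$

To check property 3, we use that the total variation distance between samples is at most $\sqrt{n\chi^2}$, where $\chi^2$ is the chi-squared divergence for one subject. For part (B), take $b=0$ and $\mu=1/(4\sqrt n)$. Then $\chi^2\le1/(64n)$ and $\Pr(T^*>\tau)\ge\alpha/16\ge p$, so (S6) proves the claim.

*Step 2: construction under the reference-range rule.* Set all coordinates of $b$ to zero except that of the first marker at the last visit. Call this coordinate $b_*$ and its measurement $Y_*$. Property 1 then holds.

Let $m$ be even, and let $\eta>0$ satisfy $m\eta^2\le1/4$. For $s\in\{-1,1\}^m$, put $b_*=\eta\sum_is_i$, and give $s$ probability $2^{-m}e^{b_*^2/2}/c_m$. With $Z\sim N(0,1)$, the normalizing constant satisfies
$$
1\le c_m=\mathbb E\cosh^m(\eta Z)\le(1-m\eta^2)^{-1/2}\le2.
$$
Similarly, $\mathbb Ee^{b_*^2/2}\le\mathbb E\cosh^m(\sqrt2\eta Z)\le\sqrt2$.

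Under law $r$, let $U$ given $s$ have density $1+\tfrac12\psi_r(u)\prod_is_i$. With $\phi$ the standard normal density, $(Y_*,U)$ has density
$$
\frac{\phi(y)}{c_m}\Big\{\cosh^m(\eta y)+\tfrac12\psi_r(u)\sinh^m(\eta y)\Big\}. \tag{S7}
$$
This is at least $\phi(y)/4$, which gives (4) with the stated $p$.

The marginal law of $Y_*$ does not depend on $r$, and $U$ is observed only when $|Y_*|\le a$. Therefore
$$
\chi^2\le\tanh^{2m}(\eta a)\le(\eta a)^{2m},
$$
and property 3 holds whenever
$$
(\eta a)^m\le1/(8\sqrt n). \tag{S8}
$$
Integrating (S7) over $y$ gives property 2, with
$$
1\ge\mu=\frac{\mathbb E\sinh^m(\eta Z)}{c_m}\ge\tfrac12\eta^m\,\mathbb EZ^m\ge\tfrac12(m\eta^2/e)^{m/2}. \tag{S9}
$$

*Step 3: choice of parameters.* For part (A), take $\eta=R/m$, so that $|b|\le R$. Let $m$ be the least positive even integer satisfying (S8). For large $n$, we have $m\eta^2\le1/4$ and $m\le B\log n/\log\log n$. Minimality gives $m^m\le B^m\sqrt n$. Thus (S9) yields
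$$
\mu\ge c^mm^{-m/2}\ge n^{-1/4-B/\log\log n}.
$$

For part (C), take $\eta=1/(2\sqrt m)$, again with the least positive even $m$ satisfying (S8). Then $m\le B\log n/\log\log n$, and
$$
\mu\ge\tfrac12(4e)^{-m/2}\ge n^{-B/\log\log n}.
$$
Both claims now follow from (S6). ∎
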